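# When Does Risk Consistency Imply Lp-Consistency in a Ridge Function Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex, distance-based loss, predictors whose risks approach the Bayes risk converge in $L_p$ to the Bayes function, provided that this function is unique and a moment condition holds. We ask whether uniqueness is still enough when the risk is minimized over a smaller and possibly misspecified model. We answer this for all models spanned by ridge functions with directions in a given set, for inputs whose density on a convex body is bounded from above and below. For the pinball, Huber and $\varepsilon$-insensitive losses, uniqueness is enough if and only if the Zariski closure of the cone of directions is a finite union of linear subspaces. It is therefore enough in additive and functional ANOVA models, but not in models with low-rank weight matrices. The same condition characterizes the models in which support vector machines are $L_p$-consistent for every kernel generating the model.

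**Keywords:** consistency, misspecification, additive models, ridge functions, quantile regression, support vector machines

## 1 Introduction

A learning method uses $n$ independent observations from an unknown distribution $\mathrm P$ of $(X,Y)$ to construct a predictor $f_n$ of $Y$ from $X$. Given a loss function $L$, predictors are compared by their risks
$$\mathcal R(f):=\mathbb E\,L(Y,f(X)).$$
Many methods are known to drive the risk to its infimum. Anyone who wants to interpret the fitted function needs more, namely that $f_n$ itself converges.

Köhler (2023, Theorem 3.2) showed that the first property implies the second if the infimum is taken over all measurable functions. For a convex, distance-based loss of growth type $p$, he needs only a finite $p$-th moment and uniqueness of the minimizer. No curvature of the risk is required. He deduced that support vector machines (SVMs) are $L_p$-consistent if their reproducing kernel Hilbert space (RKHS) is dense in $L_p(\mathrm P_X)$.

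Interpretable predictors, however, usually come from a proper subspace $F$, such as the space of additive functions. The benchmark is then
$$\mathcal R_F^*:=\inf_{f\in F}\mathcal R(f),$$
and the target is a function $f_F^*\in F$ attaining it. This leads to our question: *if $f_F^*$ is unique and $(f_n)\subseteq F$, does $\mathcal R(f_n)\to\mathcal R_F^*$ imply $\|f_n-f_F^*\|_{L_p(\mathrm P_X)}\to0$?*

Over all measurable functions, the risk can be minimized separately for each input, and Köhler's proof rests on this. Within a model, uniqueness can instead come from the way the model links different inputs. The conditional risk may even be constant around $f_F^*(x)$ for almost every $x$.

We settle the question for models spanned by ridge functions $g(\xi\cdot x)$, where $\xi$ ranges over an arbitrary set of directions. For losses such as the pinball loss, Section 3 shows that the answer depends only on the geometry of this set. It is positive if the directions form, up to Zariski closure, a finite union of linear subspaces. In all other cases it is negative, even if $Y$ is bounded and the model contains a Bayes function. Section 4 shows that the same dichotomy governs SVMs. Our positive results require no smoothness of the target, no conditional density of $Y$, and no correct specification of the model. All proofs are in the appendix.

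## 2 Prerequisites

The following assumption is in force unless we say otherwise. Bounds of this kind on the input density are customary for additive models (Stone, 1985), and Proposition 3.10 shows that the assumption cannot simply be dropped.

**Assumption 2.1.** The input space $\mathcal X\subseteq\mathbb R^d$ is compact and convex with non-empty interior $\Omega$, and the output space is $\mathbb R$. The marginal distribution $\mathrm P_X$ has a Lebesgue density which is bounded and bounded away from zero on $\Omega$.

We write $|A|$ for Lebesgue measure and $\|\cdot\|_p$ for the norm of $L_p:=L_p(\Omega)$, which is equivalent to that of $L_p(\mathrm P_X)$. The orthogonal projection onto a linear subspace $E\subseteq\mathbb R^d$ is denoted by $\pi_E$, and $|\mathrm P|_p:=(\mathbb E|Y|^p)^{1/p}$.

**Definition 2.2.** A loss is *distance-based* if $L(y,t)=\psi(y-t)$ with $\psi\ge0$ and $\psi(0)=0$. It is *convex*, *strictly convex* or *symmetric* if $\psi$ is convex, strictly convex or even. It has *growth type* $p\in[1,\infty)$ if there are $c,c'>0$ with
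$$c|r|^p-1\le\psi(r)\le c'(|r|^p+1)\qquad\forall\,r\in\mathbb R.$$
It has *affine pieces on both sides* if each of $(-\infty,0]$ and $[0,\infty)$ contains an interval of positive length on which $\psi$ is affine.

The pinball loss, given by $\psi(r)=\max\{\tau r,(\tau-1)r\}$ with $\tau\in(0,1)$, has affine pieces on both sides. So does every symmetric convex loss that is not strictly convex, for example the Huber loss and the $\varepsilon$-insensitive loss.

**Definition 2.3.** For a non-empty set $\Sigma\subseteq\mathbb R^d$, let
$$S_\Sigma:=\operatorname{span}\{x\mapsto g(\xi\cdot x)\;:\;\xi\in\Sigma,\ g\in C(\mathbb R)\}.$$
The *ridge function model* $F_\Sigma$ is the closure of $S_\Sigma$ in $L_p$. Let $V(\Sigma)\subseteq\mathbb R^d$ be the common zero set of all homogeneous real polynomials that vanish on $\Sigma$. We call $\Sigma$ *flat* if $V(\Sigma)$ is a finite union of linear subspaces, and *curved* otherwise.

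**Example 2.4.** The following sets are flat:

- $\Sigma=\mathbb R^d$, which gives $F_\Sigma=L_p$;
- the vectors with at most $r$ non-zero entries, which give the additive model for $r=1$ and the functional ANOVA model with interactions of order at most $r$ in general;
- every finite set, which gives projection pursuit with fixed directions;
- every set in dimension $d\le2$.

A circular cone in $\mathbb R^3$ is curved. For inputs that are $a\times b$ matrices, the set of weight matrices of rank at most $r$ is curved whenever $1\le r<\min\{a,b\}$, because it is an irreducible algebraic cone and not a linear subspace.

## 3 Lp- and Risk Consistency within a Model

Our main result is the following classification. Its two halves are stated, each for a larger class of losses, in Sections 3.1 and 3.2.

**Theorem 3.1.** *Let $L$ be a convex, distance-based and symmetric loss of growth type $p\in[1,\infty)$, or a pinball loss with $p=1$. Fix $\mathrm P_X$ and $\Sigma$, and let $F=F_\Sigma$. The following are equivalent.*

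(i) *For every $\mathrm P$ with marginal $\mathrm P_X$ and $|\mathrm P|_p<\infty$ whose risk has a unique minimizer $f_F^*$ over $F$, and every sequence $(f_n)\subseteq F$,*
$$\lim_{n\to\infty}\mathcal R(f_n)=\mathcal R_F^*\qquad\Rightarrow\qquad\lim_{n\to\infty}\|f_n-f_F^*\|_p=0.\tag{1}$$

(ii) *$L$ is strictly convex or $\Sigma$ is flat.*

**Remark 3.2.** Uniqueness always means uniqueness up to null sets. If (1) holds for all sequences, then for each $\varepsilon>0$ there is a $\delta>0$ such that $\|f-f_F^*\|_p\le\varepsilon$ for all $f\in F$ with $\mathcal R(f)\le\mathcal R_F^*+\delta$. Hence (1) also holds for random sequences, both in probability and almost surely.

### 3.1 Positive results

Earlier results on convergence within a model use either curvature or correct specification. For the least squares loss, $\mathcal R(f)-\mathcal R_F^*$ is the squared $L_2(\mathrm P_X)$-distance from $f$ to $f_F^*$. This underlies the work of Stone (1985) and Huang (1998) on misspecified additive and ANOVA models. For arbitrary linear classes and a class of smooth, strictly convex classification losses, Telgarsky, Dudík and Schapire (2015) proved that minimizing the risk forces the associated probability estimates to converge in $L_1$.

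For the pinball loss, Christmann and Hable (2012, Theorem 4) proved that additive SVMs converge in probability to the conditional quantile function if this function is unique and additive. More generally, a theorem of Visintin (1984) turns weak into strong convergence when the limit is an extreme point at almost every input, which is again a pointwise condition.

The strictly convex case follows from a standard argument, and we record it for completeness.

**Proposition 3.3.** *Let $L$ be a strictly convex, distance-based loss of growth type $p$, and let $|\mathrm P|_p<\infty$. Let $F\subseteq L_p$ be a linear subspace on which the risk has a minimizer $f_F^*$. Then (1) holds for every $(f_n)\subseteq F$.*

In flat models, no curvature of any kind is needed.

**Theorem 3.4.** *Let $\Sigma$ be flat and $F=F_\Sigma$. Let $L$ be a convex, distance-based loss of growth type $p\in[1,\infty)$, and let $|\mathrm P|_p<\infty$. Then the risk attains its infimum over $F$. If the minimizer is unique, (1) holds for every $(f_n)\subseteq F$.*

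The proof turns a minimizing sequence that does not converge into a second minimizer. We find weights $0\le\varphi_n\le1$ such that $\varphi_n\cdot(f_n-f_F^*)$ has a non-zero weak limit. Such products leave the model, and flatness allows us to choose the weights so that the limit returns to it. Controlling weak limits of products by separating their directions of oscillation is an idea from compensated compactness (Tartar, 1979).

**Example 3.5.** Let $X$ be uniform on $[0,1]^2$ and $Y=\pm X_1X_2$ with an independent fair sign. Use the absolute loss and the additive model. Every $f$ with $|f(x)|\le x_1x_2$ is a Bayes function. An element of the model satisfies
$$f(x_1,x_2)=f(x_1,x_2')+f(x_1',x_2)-f(x_1',x_2')$$
for almost all $(x,x')$. Taking $x'$ close to the origin shows that $0$ is the only Bayes function in the model. The conditional risk is constant near $0$ for almost every $x$, so the results recalled above do not apply. By Theorem 3.4, every minimizing sequence of additive functions nevertheless tends to $0$ in $L_1$.

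**Remark 3.6.** Let $E_1,\dots,E_m$ be linear subspaces and $r_1,\dots,r_m\in\mathbb N_0$. Theorem 3.4 also holds for the closed span of the functions $q(x)\,g(\pi_{E_i}x)$, where $g$ is continuous and $q$ is a polynomial of degree at most $r_i$. This includes partially linear and varying coefficient models.

The moment condition can be exchanged for the main part of the condition that Köhler (2023, Theorem 3.9) introduced for the shifted loss $L(y,t)-L(y,0)$. This admits, for instance, homoscedastic Cauchy noise.

**Corollary 3.7.** *Let $\Sigma$ be flat and $p=1$. Assume that there are a conditional $\tau$-quantile function $q\in L_1$ and constants $c_1,c_2>0$ such that, for almost all $x$, both $(q(x)-c_1,q(x))$ and $(q(x),q(x)+c_1)$ have $\mathrm P(\cdot\,|\,x)$-probability at least $c_2$. Then the conclusions of Theorem 3.4 hold for the risk of the shifted $\tau$-pinball loss, even if $|\mathrm P|_1=\infty$ and $q\notin F_\Sigma$.*

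### 3.2 Negative results

The counterexamples in Köhler (2023) rely on heavy tails and on predictors with high, narrow peaks. In a curved model the implication fails for a different reason: bounded predictors can keep oscillating.

**Theorem 3.8.** *Let $\Sigma$ be curved. Let $L$ be a convex, distance-based loss of growth type $p$ with affine pieces on both sides. For every $\mathrm P_X$ as in Assumption 2.1, there is a distribution $\mathrm P$ with this marginal, under which $Y$ takes at most four values, such that:*

(i) *the zero function is a Bayes function and is the unique minimizer of the risk over $F_\Sigma$;*

(ii) *some uniformly bounded sequence $(u_n)\subseteq S_\Sigma$ satisfies $\mathcal R(u_n)\to\mathcal R(0)$ and $\liminf_n\|u_n\|_1>0$.*

The elements of $F_\Sigma$ solve linear partial differential equations. We obtain (i) from unique continuation for these equations, and (ii) from high-frequency solutions that are almost confined to a given set. For the wave equation, this contrast is well known from control theory (Ralston, 1969; Bardos, Lebeau and Rauch, 1992).

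**Example 3.9.** Consider $2\times2$ matrix inputs, weight matrices of rank one, and the absolute loss. Let $B=\{x\in\Omega:x_{12}+x_{21}\in C\}$, where $C$ is a compact, nowhere dense set with $|B|>0$. Let $Y=\pm\mathbf 1_B(X)$ with an independent fair sign. The proof of Theorem 3.8 shows that $0$ is the only Bayes function in the model. It also shows that the distance from the Bayes functions $\mathbf 1_B(x)\cos(nx_{11})$ to the model tends to zero.

The same effect occurs in the simplest flat model if the inputs have a singular distribution.

**Proposition 3.10.** *Let $L$ be as in Theorem 3.8 and $\Sigma=\{(1,0),(0,1)\}$. There is a distribution $\mathrm P$, with $\mathrm P_X$ concentrated on finitely many segments in $[0,1]^2$, for which (i) and (ii) of Theorem 3.8 hold, with closures and norms taken with respect to $\mathrm P_X$.*

## 4 Regularized Kernel Methods whose RKHS Is Not Dense

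### 4.1 Prerequisites regarding kernel methods

Let $H$ be the separable RKHS of a bounded, measurable kernel on $\mathcal X$. We say that the kernel *generates* $F_\Sigma$ if $H$ is a dense subspace of $F_\Sigma$. For $\lambda>0$, the theoretical SVM $f_{\mathrm P,\lambda}$ minimizes $\mathcal R(f)+\lambda\|f\|_H^2$ over $H$. The empirical SVM $f_{\mathrm D_n,\lambda}$ is obtained by replacing $\mathrm P$ with the empirical distribution $\mathrm D_n$. See Steinwart and Christmann (2008) for existence and uniqueness.

We consider regularization parameters with
$$\lambda_n\to0,\qquad\lambda_n^{p^*}n\to\infty,\qquad\text{where } p^*:=\max\{p+1,\,p(p+1)/2\}.\tag{2}$$
If $L$ is convex, distance-based and of growth type $p$, and $|\mathrm P|_p<\infty$, then (2) implies
$$\|f_{\mathrm D_n,\lambda_n}-f_{\mathrm P,\lambda_n}\|_H\to0\qquad\text{in probability.}\tag{3}$$
This is the first half of the proof of Theorem 4.1 in Köhler (2023), which uses neither denseness of $H$ nor uniqueness of the Bayes function.

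### 4.2 Consistency and inconsistency

In a flat model, an SVM identifies the best predictor of the model whenever there is only one.

**Theorem 4.1.** *Let $L$ be a convex, distance-based loss of growth type $p$, and let $|\mathrm P|_p<\infty$. Let the kernel generate $F=F_\Sigma$, and assume (2). Then $\mathcal R(f_{\mathrm D_n,\lambda_n})\to\mathcal R_F^*$ in probability. If $\Sigma$ is flat and $f_F^*$ is unique, then also*
$$\|f_{\mathrm D_n,\lambda_n}-f_F^*\|_p\to0\qquad\text{in probability.}$$

**Remark 4.2.** If $k_1,\dots,k_m$ are Gaussian kernels, then $\sum_ik_i(\pi_{E_i}x,\pi_{E_i}x')$ generates the flat model with $\Sigma=E_1\cup\dots\cup E_m$. This covers the usual additive and ANOVA kernels. For additive kernels and shifted Lipschitz losses, risk consistency is due to Christmann and Hable (2012, Theorem 3). Together with Corollary 3.7, their result gives $L_1$-consistency of additive quantile regression under misspecification and heavy tails.

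One might hope that regularization rules out the oscillating sequences of Theorem 3.8. In general it does not.

**Theorem 4.3.** *Let $\Sigma$, $L$ and $\mathrm P_X$ be as in Theorem 3.8, and let $F=F_\Sigma$. There are a continuous kernel generating $F$, a distribution $\mathrm P$ with marginal $\mathrm P_X$ and bounded $Y$, and a constant $c>0$ with the following properties. The minimizer $f_F^*$ is unique, continuous and a Bayes function. For every sequence $(\lambda_n)$ satisfying (2), the SVM is risk consistent, but*
$$\lim_{n\to\infty}\mathrm P^n\big(\|f_{\mathrm D_n,\lambda_n}-f_F^*\|_1\ge c\big)=1.$$

## 5 Discussion

We have determined the ridge function models in which uniqueness of the best predictor turns risk consistency into $L_p$-consistency. For the common losses that are not strictly convex, these are exactly the flat models. In particular, restricting the directions by sparsity preserves the implication, whereas restricting them by rank destroys it.

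Three questions remain open. First, for asymmetric losses with affine pieces on one side only, we know that flatness is sufficient but not whether it is necessary. Second, the kernel in Theorem 4.3 is constructed for the purpose, and we do not know whether every kernel generating a curved model fails for some distribution.

Third, one may drop uniqueness and ask whether minimizing sequences in a flat model approach the set of minimizers. This appears to need other tools. Take the absolute loss, $X$ uniform on $[0,1]^3$, and $Y$ independent of $X$ and uniform on $\{0,2\}$. The excess risk of $\mathbf 1_{A_1}(x_2,x_3)+\mathbf 1_{A_2}(x_1,x_3)+\mathbf 1_{A_3}(x_1,x_2)$ is then the triangle density of a tripartite graph. The question is therefore tied to the triangle removal lemma of Ruzsa and Szemerédi (1978).

## A Proofs

### A.1 Auxiliary results

The first lemma is essentially due to Lin and Pinkus (1993). We include its short proof.

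**Lemma A.1.**

(a) *If $\xi\in V(\Sigma)$ and $g\in C(\mathbb R)$, then $g(\xi\cdot x)$ is a uniform limit on $\mathcal X$ of elements of $S_\Sigma$.*

(b) *If $E\subseteq V(\Sigma)$ is a linear subspace and $g$ is Borel and locally bounded, then $g\circ\pi_E\in F_\Sigma$.*

(c) *If a homogeneous polynomial $Q$ vanishes on $\Sigma$, then every $u\in F_\Sigma$ satisfies $Q(\partial)u=0$ in $\Omega$ in the sense of distributions.*

*Proof.* Let $\nu$ be a signed measure on $\mathcal X$ that annihilates $S_\Sigma$. For each $j$, the homogeneous polynomial $\xi\mapsto\int(\xi\cdot x)^j\,d\nu(x)$ vanishes on $\Sigma$, and hence on $V(\Sigma)$. The theorems of Weierstrass and Hahn–Banach give (a).

Powers of linear forms span the polynomials on $E$, and these are dense in $L_p$ of any compactly supported finite measure on $E$. This gives (b).

For smooth $g$ we have $Q(\partial)[g(\xi\cdot x)]=Q(\xi)\,g^{(\deg Q)}(\xi\cdot x)$, and (c) follows by approximation. ∎

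We call $I(f)=\int_\Omega\mathcal C(x,f(x))\,dx$ a *functional of order $p$* if $\mathcal C$ is measurable in $x$, convex in $t$, and satisfies
$$c^{-1}|t|^p-a(x)\le\mathcal C(x,t)\le c|t|^p+a(x)\tag{4}$$
for some $c>0$ and some $0\le a\in L_1$. Such a functional is convex and bounded on bounded subsets of $L_p$. It is therefore Lipschitz continuous on bounded sets and weakly lower semicontinuous. Its sublevel sets are bounded.

If $L$ is convex, distance-based and of growth type $p$, and $|\mathrm P|_p<\infty$, then $\mathcal R$ is a functional of order $p$. To see this, let $\mathcal C(x,t)$ be the density of $\mathrm P_X$ times $\int\psi(y-t)\,d\mathrm P(y\,|\,x)$, and use
$$2^{1-p}|t|^p-|y|^p\le|y-t|^p\le2^{p-1}(|t|^p+|y|^p).$$

The next lemma is the uniform integrability argument from the proof of Theorem 3.2 in Köhler (2023).

**Lemma A.2.** *Let $I$ be of order $p$ and $f_n,f\in L_p$. If $f_n\to f$ in measure and $I(f_n)\to I(f)$, then $\|f_n-f\|_p\to0$.*

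*Proof.* The non-negative functions $\mathcal C(\cdot,f_n)+a$ converge in measure to $\mathcal C(\cdot,f)+a$, and their integrals converge to its integral. By Scheffé's lemma they converge in $L_1$. By (4), the sequence $(|f_n|^p)$ is then uniformly integrable, and Vitali's theorem applies. ∎

### A.2 Proofs for Section 3.1

*Proof of Proposition 3.3.* Write $f=f_F^*$ and
$$D(x,t):=\mathcal C(x,t)+\mathcal C(x,f(x))-2\,\mathcal C\big(x,\tfrac12(t+f(x))\big).$$
By strict convexity, $D(x,t)$ is positive for $t\ne f(x)$ and does not decrease as $t$ moves away from $f(x)$. Since $(f_n+f)/2\in F$, we have $\int D(x,f_n(x))\,dx\le\mathcal R(f_n)-\mathcal R(f)\to0$. Every subsequence thus has a further subsequence along which $f_n\to f$ almost everywhere. So $f_n\to f$ in measure, and Lemma A.2 applies. ∎

For the rest of this subsection let $V(\Sigma)=E_1\cup\dots\cup E_m$ with linear subspaces $E_i$. After a translation we may assume that $0\in\Omega$. Functions on $\Omega$ are extended by zero. On $\mathbb R^d$, define
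$$M_i:=\{g\circ\pi_{E_i}:\ g\text{ Borel and locally bounded}\},\qquad M:=M_1+\dots+M_m.$$
Each $M_i$ is invariant under dilations and under convolution with compactly supported finite measures. By Lemma A.1(b), $F_\Sigma$ is the closure of $M$ in $L_p$.

For compact $K\subseteq\Omega$ let
$$d_K(w):=\inf_{h\in M}\|w-h\|_{L_1(K)}.$$
This is a continuous seminorm on $L_1(K)$, and hence weakly lower semicontinuous. We call a sequence $(w_n)$ *admissible* if it is bounded in $L_1$ and $d_K(w_n)\to0$ for every compact $K\subseteq\Omega$. Bounded sequences in $F_\Sigma$ are admissible.

Finally, let $\mathcal E$ be the finite family consisting of $\mathbb R^d$, $\{0\}$ and all intersections of some of the $E_i$.

**Lemma A.3.** *If $v\in L_p$ and $d_K(v)=0$ for all compact $K\subseteq\Omega$, then $v\in F_\Sigma$.*

*Proof.* Fix $s\in(0,1)$. The set $s\mathcal X$ has a compact neighborhood $K\subseteq\Omega$. Choose $h_n\in M$ with $h_n\to v$ in $L_1(K)$. For a mollifier $\rho$ with small enough support, the functions $h_n*\rho\in M$ converge to $v*\rho$ uniformly on $s\mathcal X$. As the support of $\rho$ shrinks, $v*\rho\to v$ in $L_p$. Hence $v$ lies in the closure of $M$ in $L_p(s\mathcal X)$, and dilation gives $v(s\,\cdot)\in F_\Sigma$. Since $v(s\,\cdot)\to v$ in $L_p$ as $s\uparrow1$, we obtain $v\in F_\Sigma$. ∎

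Multiplying by a function of $\pi_Ex$ does not preserve the model. The next lemma expresses the resulting error through strictly smaller members of $\mathcal E$.

**Lemma A.4.** *Let $E\in\mathcal E$, and let $\chi_n:\mathbb R^d\to[0,1]$ be Borel functions of $\pi_Ex$. Put $A:=\{i:E\not\subseteq E_i\}$. For $r>0$ and $i\in A$, let $T_i$ be convolution with the uniform distribution on the centered ball of radius $r$ in $E_i^\perp$. For $J\subseteq A$, put $T_J:=\prod_{i\in J}T_i$.*

(a) *If $(w_n)$ is admissible, $K\subseteq\Omega$ is compact and $mr<\operatorname{dist}(K,\partial\Omega)$, then*
$$d_K\Big(\chi_nw_n+\sum_{\emptyset\ne J\subseteq A}(-1)^{|J|}\chi_nT_Jw_n\Big)\to0.$$

(b) *Let $\emptyset\ne J\subseteq A$, $\zeta\in C_c^1(\mathbb R^d)$ and $g_n:=T_J(\zeta\chi_n)$. Then $|g_n|\le\|\zeta\|_\infty$, and $\int\zeta\chi_nT_Jw=\int g_nw$ for all $w\in L_1$. Moreover, there are $E'\in\mathcal E$ with $E'\subsetneq E$ and a constant $c>0$ such that*
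$$|g_n(x+h)-g_n(x)|\le c|h|\qquad\forall\,n\in\mathbb N,\ x\in\mathbb R^d,\ h\in(E')^\perp.\tag{5}$$

*Proof.* (a) Let $\Pi:=\prod_{i\in A}(\mathrm{Id}-T_i)$, so that the function in question is $\chi_n\Pi w_n$. The operators $T_i$ commute and preserve every $M_j$, and $T_i$ is the identity on $M_i$. Hence $\Pi M\subseteq\sum_{j\notin A}M_j$. For $j\notin A$ we have $E\subseteq E_j$, so $\chi_nM_j\subseteq M_j$. It follows that $\chi_n\Pi M\subseteq M$.

Let $K'\subseteq\Omega$ be the closed $mr$-neighborhood of $K$. For all $h\in M$,
$$\|\chi_n\Pi(w_n-h)\|_{L_1(K)}\le2^m\|w_n-h\|_{L_1(K')}.$$
Thus $d_K(\chi_n\Pi w_n)\le2^md_{K'}(w_n)\to0$.

(b) The first two claims hold because $T_J$ is convolution with a symmetric probability measure. Pick $i\in J$ and let $E':=E\cap E_i\subsetneq E$.

Since $\chi_n$ is constant along $E^\perp$, the function $\zeta\chi_n$ is Lipschitz along $E^\perp$ with constant $\|\nabla\zeta\|_\infty$. Convolution preserves this property, so it holds for $g_n$.

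Translating the uniform distribution on a ball in $E_i^\perp$ by $h\in E_i^\perp$ changes it by $O(|h|)$ in total variation. As $g_n$ is $T_i$ applied to a function bounded by $\|\zeta\|_\infty$, it is also Lipschitz along $E_i^\perp$, uniformly in $n$.

Every $h\in(E')^\perp=E^\perp+E_i^\perp$ splits into two such increments, each of length $O(|h|)$. This gives (5). ∎

We use Lemma A.4 twice. The first application removes peaks and is needed only for $p=1$. It relies on the subsequence splitting lemma going back to Kadec and Pełczyński (1962), see Albiac and Kalton (2006, Section 5.2): every bounded sequence $(h_n)$ in $L_1$ of a finite measure has a subsequence for which there are sets $D_n$, with measures tending to zero, such that $(\mathbf 1_{D_n^c}h_n)$ is uniformly integrable.

**Lemma A.5.** *Let $(w_n)$ be admissible. Along a subsequence, there are Borel sets $G_n\subseteq\Omega$ with $|G_n|\to0$ such that $(\mathbf 1_{\Omega\setminus G_n}w_n)$ is admissible and uniformly integrable.*

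*Proof.* For $E\in\mathcal E$, define the marginals
$$w_n^E(s):=\int_{E^\perp}|w_n(s+y)|\,dy,\qquad s\in E,$$
where Lebesgue measure on $\{0\}$ is the unit mass. They are bounded in $L_1(E)$ and vanish outside $\pi_E\Omega$. Call $E$ *good* if $(w_n^E)$ is uniformly integrable. The space $\{0\}$ is good. A good space stays good if we pass to a subsequence or multiply the $w_n$ by indicator functions.

We treat the other members of $\mathcal E$ in order of increasing dimension. Suppose that all members strictly contained in $E$ are good. Apply the splitting lemma to $(w_n^E)$, obtaining Borel sets $D_n\subseteq E$, and put $\chi_n:=\mathbf 1_{D_n}\circ\pi_E$. Replacing $w_n$ by $(1-\chi_n)w_n$ makes $E$ good, and changes $w_n$ only on a set whose measure tends to zero. We have to show that the new sequence is admissible, that is, $d_K(\chi_nw_n)\to0$ for each $K$. By Lemma A.4(a), it suffices to prove
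$$\|\chi_nT_Jw_n\|_{L_1(K)}\to0\qquad\text{for }\emptyset\ne J\subseteq A.$$

Choose $\zeta\in C_c^1(\mathbb R^d)$ with $\mathbf 1_K\le\zeta\le1$, and let $g_n$ and $E'$ be as in Lemma A.4(b). For $s\in E'$ put
$$\theta_n(s):=\sup_{y\in(E')^\perp}g_n(s+y)\in[0,1].$$
By (5), the supremum can be taken over a countable set, so $\theta_n$ is Borel. We have
$$\|\chi_nT_Jw_n\|_{L_1(K)}\le\int g_n|w_n|\le\int_{E'}\theta_n\,w_n^{E'}.\tag{6}$$

Let $l:=\dim(E')^\perp$. By (5), $g_n(s+\cdot)$ is at least $\theta_n(s)/4$ on a ball of radius $\theta_n(s)/(4c)$ in $(E')^\perp$. Since $g_n\ge0$, there is a constant $c'$ with
$$\int_{E'}\theta_n^{\,l+1}\le c'\int g_n=c'\int\zeta\chi_n\to0.$$
So $\theta_n$ is bounded and tends to zero in measure. As $E'$ is good, the right-hand side of (6) tends to zero.

After finitely many steps $\mathbb R^d$ is good, which is the assertion. ∎

The second application turns an oscillation into a fixed non-zero function.

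**Lemma A.6.** *Let $(w_n)$ be admissible and uniformly integrable, and suppose that $\|w_n\|_1\not\to0$. Along a subsequence, there are Borel functions $0\le\chi_n\le1$ such that $\chi_nw_n$ converges weakly in $L_1$ to some $v\ne0$ with $d_K(v)=0$ for all compact $K\subseteq\Omega$.*

*Proof.* Call $E\in\mathcal E$ *active* if there are Borel functions $\chi_n$ of $\pi_Ex$, with values in $[0,1]$, such that $\chi_nw_n$ does not converge weakly to zero. The space $\mathbb R^d$ is active, as one sees by taking the indicators of $\{w_n>0\}$ or those of $\{w_n<0\}$.

Let $E$ be an active space that is minimal with respect to inclusion, with corresponding functions $\chi_n$. By the Dunford–Pettis theorem, we may pass to a subsequence with $\chi_nw_n\rightharpoonup v\ne0$. By minimality, and after splitting into positive and negative parts,
$$(\theta_n\circ\pi_{E'})\,w_n\rightharpoonup0\tag{7}$$
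whenever $E'\in\mathcal E$, $E'\subsetneq E$, and $(\theta_n)$ is a uniformly bounded sequence of Borel functions on $E'$.

Fix $K$, and choose $r$ as in Lemma A.4(a). We claim that $\chi_nT_Jw_n\rightharpoonup0$ in $L_1(\mathbb R^d)$ for $\emptyset\ne J\subseteq A$. The functions $T_Jw_n$ are averages of translates of $w_n$, so the sequence in question is uniformly integrable and supported in a fixed bounded set. It therefore suffices to test it against $\zeta\in C_c^1(\mathbb R^d)$. In the notation of Lemma A.4(b), we have to show that $\int g_nw_n\to0$.

Given $\varepsilon>0$, partition the projection of $\Omega$ onto $(E')^\perp$ into finitely many Borel sets $U_j$ of diameter at most $\varepsilon$, and pick $y_j\in U_j$. By (5),
$$\Big|g_n(x)-\sum_jg_n(\pi_{E'}x+y_j)\,\mathbf 1_{U_j}(x-\pi_{E'}x)\Big|\le c\varepsilon\qquad\forall\,x\in\Omega.$$
Each summand is the product of a uniformly bounded function of $\pi_{E'}x$ and a bounded function that does not depend on $n$. By (7), its integral against $w_n$ tends to zero. Hence $\limsup_n|\int g_nw_n|\le c\varepsilon\sup_n\|w_n\|_1$, which proves the claim.

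The function inside $d_K$ in Lemma A.4(a) thus converges weakly to $v$ in $L_1(K)$. Weak lower semicontinuity gives $d_K(v)=0$. ∎

*Proof of Theorem 3.4.* We prove the theorem for every functional $I$ of order $p$ in place of $\mathcal R$. Minimizing sequences in $F$ are bounded in $L_p$, and hence admissible. We will use that a sequence which is bounded in $L_p$ and converges weakly in $L_1$ also converges weakly in $L_p$.

*Existence.* Let $(f_n)\subseteq F$ be minimizing, and let $w_n=\mathbf 1_{\Omega\setminus G_n}f_n$ be given by Lemma A.5. By (4),
$$I(w_n)\le I(f_n)+2\int_{G_n}a\;\longrightarrow\;\inf_FI.$$
A subsequence of $(w_n)$ converges weakly to some $w\in L_p$, and $d_K(w)=0$ for all $K$. Lemma A.3 gives $w\in F$, and $w$ is a minimizer by weak lower semicontinuity.

*A monotone excess risk.* Let $f^*$ be the unique minimizer. The continuous convex function $u\mapsto I(f^*+u)-I(f^*)$ is non-negative on $F$. By the Hahn–Banach theorem, there is a continuous linear functional $\ell$ on $L_p$ that vanishes on $F$ and satisfies
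$$\Lambda(u):=I(f^*+u)-I(f^*)-\ell(u)\ge0\qquad\forall\,u\in L_p.$$
For every Borel set $G$ we have $\Lambda(\mathbf 1_Gu)+\Lambda(\mathbf 1_{G^c}u)=\Lambda(u)$, and hence $\Lambda(\mathbf 1_Gu)\le\Lambda(u)$. A Borel function $\varphi$ with values in $[0,1]$ is a uniform limit of convex combinations of indicator functions. Convexity and continuity of $\Lambda$ therefore give
$$\Lambda(\varphi u)\le\Lambda(u).\tag{8}$$

*Convergence.* Let $(f_n)\subseteq F$ be minimizing and $u_n:=f_n-f^*$. Then $\Lambda(u_n)=I(f_n)-I(f^*)\to0$. By Lemma A.2, it suffices to show that $u_n\to0$ in measure.

If this fails, there is an $\varepsilon>0$ with $|\{|u_n|>\varepsilon\}|\ge\varepsilon$ along a subsequence. Lemma A.5 yields an admissible and uniformly integrable sequence $w_n=\mathbf 1_{\Omega\setminus G_n}u_n$ with $\liminf_n\|w_n\|_1\ge\varepsilon^2$. Apply Lemma A.6 and put $\varphi_n:=\chi_n\mathbf 1_{\Omega\setminus G_n}$. Then $\varphi_nu_n\rightharpoonup v\ne0$ in $L_p$, and $v\in F$ by Lemma A.3. By (8),
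$$I(f^*+v)-I(f^*)=\Lambda(v)\le\liminf_n\Lambda(\varphi_nu_n)\le\lim_n\Lambda(u_n)=0.$$
So $f^*+v$ is a second minimizer, which is a contradiction. ∎

*Proof of Remark 3.6.* Replace $M_i$ by the span of the functions $q\cdot(g\circ\pi_{E_i})$ with $\deg q\le r_i$ and $g$ Borel and locally bounded. This space is still invariant under translations, dilations, convolution with compactly supported finite measures, and multiplication by bounded Borel functions of $\pi_{E_i}x$. It is annihilated by $(\mathrm{Id}-T_i)^{r_i+1}$, because $\mathrm{Id}-T_i$ lowers the degree of $q$. If each $E_i$ is listed $r_i+1$ times, the preceding proofs apply unchanged. ∎

*Proof of Corollary 3.7.* Let $C_x(t)$ be the conditional risk of the shifted pinball loss. It is convex, satisfies $|C_x(t)|\le|t|$, is minimal at $q(x)$, and has right derivative $\mathrm P((-\infty,t]\,|\,x)-\tau$. This derivative is at least $c_2$ for $t\ge q(x)+c_1$ and at most $-c_2$ for $t\le q(x)-c_1$. Therefore
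$$C_x(t)\ge C_x(q(x))+c_2\big(|t-q(x)|-c_1\big)\ge c_2|t|-(1+c_2)|q(x)|-c_1c_2.$$
The shifted risk is thus a functional of order $1$, and the proof of Theorem 3.4 applies. ∎

### A.3 Proofs for Section 3.2 and of Theorem 3.1

A curved cone has a tangent direction that does not belong to it.

**Lemma A.7.** *If $\Sigma$ is curved, there is a smooth curve $\gamma$ in $V:=V(\Sigma)$, defined near $0$, such that $\xi:=\gamma(0)\ne0$ and $\eta:=\gamma'(0)$ is a unit vector outside $V$.*

*Proof.* We use standard facts on real algebraic sets (Bochnak, Coste and Roy, 1998, Sections 2.8 and 3.3). An algebraic set has finitely many irreducible components. Proper algebraic subsets of an irreducible set have smaller dimension. The singular points of an irreducible set form such a subset, and near any other point the set is a smooth manifold of its full dimension.

Since $\Sigma$ is curved, some component $V_0$ of $V$ is not a linear subspace. By irreducibility, $V_0$ contains a non-singular point $\xi\ne0$ that lies on no other component. Near $\xi$, the set $V$ coincides with the manifold $V_0$. Let $T$ be its tangent space at $\xi$, viewed as a linear subspace. As $V$ is a cone, $\xi\in T$.

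Suppose that $T\subseteq V$. Being irreducible, $T$ lies in one component, and this component is $V_0$ because it contains $\xi$. Since $\dim T=\dim V_0$, we get $V_0=T$, a contradiction. So $T$ contains a unit vector $\eta\notin V$, and we take a curve in $V_0$ through $\xi$ with this velocity. ∎

Fix $\gamma$, $\xi$ and $\eta$ as in Lemma A.7. Let $C$ be a compact, nowhere dense set of positive measure in the interval $\{\eta\cdot x:x\in\Omega\}$, and put
$$B:=\{x\in\Omega:\eta\cdot x\in C\}.$$
Then $|B|>0$. The next two lemmas show that no non-zero element of the model is supported in $B$, although some elements almost are.

**Lemma A.8.** *If $u\in F_\Sigma$ vanishes almost everywhere on $\Omega\setminus B$, then $u=0$.*

*Proof.* As $\eta\notin V(\Sigma)$, some homogeneous polynomial $Q$ vanishes on $\Sigma$ and has $Q(\eta)\ne0$. By Lemma A.1(c), $Q(\partial)u=0$. Holmgren's theorem (Hörmander, 1990, Theorem 8.6.5) then states the following: if $\phi$ is a real $C^1$ function with $Q(\nabla\phi(z))\ne0$, and $u$ vanishes on $\{\phi<\phi(z)\}$ near $z$, then $u$ vanishes in a neighborhood of $z$.

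Suppose that $x_0\in\Omega$ lies in the support of $u$. Write $x=x_0+t\eta+y$ with $y\perp\eta$. Choose $r>0$ with $\{|t|\le r,\ |y|\le r\}\subseteq\Omega$. Choose $\kappa\in(0,1/r]$ such that $Q(\eta+2\kappa y)\ne0$ for $|y|\le r$. As $C$ is nowhere dense, there is a $t_0\in(-\kappa r^2,0)$ with $\eta\cdot x_0+t_0\notin C$. Since $C$ is closed, the support of $u$ misses the hyperplane $\{t=t_0\}$.

Let $z$ minimize $\phi:=t+\kappa|y|^2$ over the compact set
$$\operatorname{supp}u\cap\{t_0\le t\le r,\ |y|\le r\}.$$
This set contains $x_0$, so $\phi(z)\le0$. The coordinates of $z$ therefore satisfy $t_0<t\le0$ and $\kappa|y|^2\le-t<\kappa r^2$. Thus $z$ lies in the interior of the cylinder, and $u$ vanishes on $\{\phi<\phi(z)\}$ near $z$. Since $\nabla\phi(z)=\eta+2\kappa y$, Holmgren's theorem gives $z\notin\operatorname{supp}u$, a contradiction. ∎

**Lemma A.9.** *For every $\delta>0$ there are $u_n\in S_\Sigma$ with $\sup_{\mathcal X}|u_n|\le2\delta$ and*
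$$\big\|u_n-\delta\,\mathbf 1_B\cos(n\,\xi\cdot x)\big\|_1\to0.\tag{9}$$

*Proof.* For fixed $s\in\mathbb R$ and large $n$, the vector $n\gamma(s/n)$ lies in $V(\Sigma)$ and equals $n\xi+s\eta+o(1)$. By Lemma A.1(a), the uniform distance on $\mathcal X$ from $\cos((n\xi+s\eta)\cdot x+\beta)$ to $S_\Sigma$ tends to zero, for every $\beta\in\mathbb R$. By the product formulas for sine and cosine, the same holds for $b(\eta\cdot x)\cos(n\xi\cdot x)$, where $b$ is any fixed real trigonometric polynomial.

Let $b_j$ be the Fejér means of $\mathbf 1_C$ with respect to a period interval containing $\{\eta\cdot x:x\in\mathcal X\}$. Then $0\le b_j\le1$, and $b_j(\eta\cdot x)\to\mathbf 1_B(x)$ in $L_1$. If $j=j(n)$ tends to infinity slowly enough, the uniform distance from $\delta\,b_{j(n)}(\eta\cdot x)\cos(n\xi\cdot x)$ to $S_\Sigma$ still tends to zero. This provides $u_n$ for large $n$, and we set the remaining $u_n$ to zero. ∎

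*Proof of Theorem 3.8.* We need two conditional distributions.

By convexity and the growth condition, the zero set of $\psi$ is a compact interval $[z_-,z_+]$. Let $\mathrm Q_0$ be the average of the point masses at $z_-$ and $z_+$. Its conditional risk
$$\omega(t)=\tfrac12\big(\psi(z_--t)+\psi(z_+-t)\big)$$
is convex and vanishes exactly at $t=0$.

Next, choose $\delta>0$ and points $r_-\le-\delta$ and $r_+\ge\delta$ such that $\psi$ is affine on both intervals $[r_\pm-\delta,r_\pm+\delta]$. The slopes satisfy $s_-\le0\le s_+$, so there is an $\alpha\in[0,1]$ with $\alpha s_++(1-\alpha)s_-=0$. Let $\mathrm Q_1$ put mass $\alpha$ on $r_+$ and mass $1-\alpha$ on $r_-$. Its conditional risk is convex and constant on $[-\delta,\delta]$, and hence minimal there.

Set $\mathrm P(\cdot\,|\,x):=\mathrm Q_1$ for $x\in B$ and $\mathrm P(\cdot\,|\,x):=\mathrm Q_0$ otherwise. Every $f$ with $|f|\le\delta\mathbf 1_B$ is then a Bayes function, and
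$$\mathcal R(f)-\mathcal R(0)\ge\int_{\Omega\setminus B}\omega(f(x))\,d\mathrm P_X(x)\qquad\forall\,f\in L_p.\tag{10}$$
A minimizer over $F_\Sigma$ must therefore vanish on $\Omega\setminus B$, and it is zero by Lemma A.8. This proves (i).

Take $(u_n)$ from Lemma A.9. The functions $\delta\mathbf 1_B\cos(n\xi\cdot x)$ are Bayes functions, and $\psi$ is Lipschitz on bounded intervals. Hence (9) gives $\mathcal R(u_n)\to\mathcal R(0)$. By (9) and the Riemann–Lebesgue lemma, $\|u_n\|_2^2\to\delta^2|B|/2$. Since $\|u_n\|_1\ge\|u_n\|_2^2/(2\delta)$, this proves (ii). ∎

In Example 3.9, the curve is $\gamma(s)=(1,s)^\top(1,s)$, up to normalization of its speed.

*Proof of Theorem 3.1.* Proposition 3.3 and Theorem 3.4 show that (ii) implies (i). If (ii) fails, then $\Sigma$ is curved and $L$ has affine pieces on both sides, so (i) fails by Theorem 3.8. ∎

*Proof of Proposition 3.10.* Let $\oplus$ denote addition modulo $1$, let $\vartheta\in(0,1)$ be irrational, and let $U$ be uniform on $[0,1)$. Let $\mathrm P_X$ be the average of the laws of $(U,U\oplus\beta)$ over $\beta\in\{0,\vartheta,\frac12\}$. With $\delta$, $\mathrm Q_0$ and $\mathrm Q_1$ from the proof of Theorem 3.8, use $\mathrm Q_1$ as conditional distribution on the part with $\beta=\frac12$, and $\mathrm Q_0$ on the other two parts.

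For $u\in L_p(\mathrm P_X)$ put $h_\beta(t):=u(t,t\oplus\beta)-u(t,t)$. The relations
$$\int_0^1h_{1/2}(t)\,dt=0,\qquad h_{1/2}(t\oplus\vartheta)-h_{1/2}(t)=h_\vartheta(t\oplus\tfrac12)-h_\vartheta(t)$$
hold for additive $u$, and therefore almost everywhere for every $u$ in the closure of the additive functions. If such a $u$ minimizes the risk, it vanishes on the first two parts, so $h_\vartheta=0$. Then $h_{1/2}$ has mean zero and is invariant under an irrational rotation. Hence $h_{1/2}=0$, and so $u=0$.

Now choose odd integers $q_n\to\infty$ with $q_n\vartheta\to0$ modulo $1$, and let
$$u_n(x):=\tfrac\delta2\big(\cos(2\pi q_nx_1)-\cos(2\pi q_nx_2)\big).$$
These functions tend to zero uniformly on the first two parts and equal $\delta\cos(2\pi q_nx_1)$ on the third. This gives (ii). ∎

### A.4 Proofs for Section 4.2

*Proof of Theorem 4.1.* For each $f\in H$ we have $\mathcal R(f_{\mathrm P,\lambda_n})\le\mathcal R(f)+\lambda_n\|f\|_H^2$. Since $H$ is dense in $F$ and $\mathcal R$ is continuous, it follows that $\mathcal R(f_{\mathrm P,\lambda_n})\to\mathcal R_F^*$. In particular, $(f_{\mathrm P,\lambda_n})$ is bounded in $L_p$.

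As the kernel is bounded, (3) gives $\|f_{\mathrm D_n,\lambda_n}-f_{\mathrm P,\lambda_n}\|_p\to0$ in probability. The first assertion follows because $\mathcal R$ is Lipschitz on bounded sets. The second follows by applying Theorem 3.4 to $(f_{\mathrm P,\lambda_n})$. ∎

*Proof of Theorem 4.3.* We construct an RKHS in which the target can be approximated cheaply only by functions that carry one of the oscillations $u_n$.

*The distribution.* Let $Z\subseteq F$ be the closure of $S_\Sigma$ in $C(\mathcal X)$, which is a separable Banach space of infinite dimension. Let $(e_i)_{i\ge1}$ be dense in its unit ball. Equip
$$H_0:=\Big\{\sum_i2^{-i}a_ie_i:\ a\in\ell_2\Big\}$$
with the quotient norm from $\ell_2$. Closed balls of $H_0$ are compact in $Z$. By Baire's theorem, the sum of $H_0$ and a finite-dimensional space therefore has dense complement in $Z$.

Take $\delta$, $B$ and $(u_n)$ from the proof of Theorem 3.8. We can choose $g\in Z$, and successively perturb each $u_n$ within $Z$ by at most $\delta/n$, so that $g,u_1,u_2,\dots$ are linearly independent modulo $H_0$. Then $\|u_n\|_\infty\le3\delta$, and (9) still holds.

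Let $\mathrm P$ be the law of $(X,Y+g(X))$, with $(X,Y)$ as in Theorem 3.8. Then $g$ is a Bayes function and the unique minimizer over $F$. Put
$$\Delta(f):=\mathcal R(f)-\mathcal R(g),\qquad\|f\|_\circ:=\|f\|_{L_1(\Omega\setminus B)}.$$
We use three facts:

- $\|\cdot\|_\circ$ is a norm on $Z$, by Lemma A.8.
- $\Delta(g+u_n)\to0$ and $\|u_n\|_\circ\to0$, by (9).
- $\Delta(f)\to0$ implies $\|f-g\|_\circ\to0$. This follows from (10), since for each $\varepsilon>0$ there is a $c_\varepsilon$ with $|t|\le\varepsilon+c_\varepsilon\omega(t)$ for all $t$.

*The kernel.* Let $R_j:=2(j+1)!$, $\mu_0:=1$ and $n_0:=0$. For $j=1,2,\dots$ we choose $\varepsilon_j$, $\mu_j$ and $n_j$ recursively, and write $v_j:=u_{n_j}$.

First, consider the functions
$$h=f_0+bg+\sum_{i<j}c_iv_i\qquad\text{with }\|f_0\|_{H_0}\le R_j\text{ and }|b|,|c_i|\le3R_j.$$
The parameters range over a compact subset of $Z\times\mathbb R^j$, and $\|h\|_\circ=0$ only if all of them vanish. Hence there is an $\varepsilon_j>0$ such that
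$$\|h\|_\circ\le\varepsilon_j\qquad\Rightarrow\qquad\|h\|_\infty+|b|+\sum_{i<j}|c_i|\le\frac1j.\tag{11}$$
Second, choose $\mu_j\in(0,\mu_{j-1}/2)$ such that
$$\Delta(f)\le\mu_jR_j^2\qquad\Rightarrow\qquad\|f-g\|_\circ\le\varepsilon_j/2.\tag{12}$$
Third, choose $n_j\ge n_{j-1}+j$ such that
$$\Delta(g+u_n)\le\mu_j\quad\text{and}\quad\|u_n\|_\circ\le\frac{\varepsilon_j}{4R_j}\qquad\forall\,n\ge n_j.\tag{13}$$

Now define
$$k(x,x'):=\sum_{i\ge1}4^{-i}e_i(x)e_i(x')+\sum_{i\ge1}\frac{(g+v_i)(x)\,(g+v_i)(x')}{(i!)^2}.$$
Both series converge uniformly, so $k$ is continuous. Its RKHS $H$ consists of the functions
$$f=f_0+\sum_ic_i(g+v_i)\qquad\text{with }\|f_0\|_{H_0}^2+\sum_i(i!\,c_i)^2<\infty,$$
and $\|f\|_H^2$ is the minimum of this expression over all such representations (Steinwart and Christmann, 2008, Theorem 4.21). Since $H_0\subseteq H\subseteq Z$, the kernel generates $F$.

*The theoretical SVM.* Let $\lambda\in[\mu_{j+1},\mu_j]$ and $f:=f_{\mathrm P,\lambda}$. Comparing $f$ with $g+v_{j+1}$ and using (13) gives
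$$\lambda\|f\|_H^2+\Delta(f)\le\lambda\big((j+1)!\big)^2+\mu_{j+1}\le\lambda R_j^2.$$
Thus $\|f\|_H\le R_j$, and $\|f-g\|_\circ\le\varepsilon_j/2$ by (12). In a minimal representation of $f$ we have $\|f_0\|_{H_0}\le R_j$ and $|c_i|\le R_j/i!$. Consequently,
$$\sum_i|c_i|\le2R_j,\qquad\sum_{i\ge j+2}|c_i|\le\frac4{j+2}.\tag{14}$$

With $b:=\sum_ic_i-1$ and $h:=f_0+bg+\sum_{i<j}c_iv_i$, we can write
$$f-g=h+\sum_{i\ge j}c_iv_i.$$
By (13) and (14), the last sum has $\|\cdot\|_\circ$-norm at most $\varepsilon_j/2$. So $\|h\|_\circ\le\varepsilon_j$, and (11) applies. As $\lambda\to0$ we have $j\to\infty$, and (11) and (14) give
$$\|f-g-c_jv_j-c_{j+1}v_{j+1}\|_\infty\to0,\qquad c_j+c_{j+1}\to1.\tag{15}$$

Since $n_{j+1}-n_j\to\infty$, the Riemann–Lebesgue lemma and (9) show that the $L_2$ Gram matrix of $(v_j,v_{j+1})$ tends to $\delta^2|B|/2$ times the identity. Using $\|w\|_1\ge\|w\|_2^2/\|w\|_\infty$, we obtain for large $j$
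$$\|c_jv_j+c_{j+1}v_{j+1}\|_1\ge\frac{\delta^2|B|\,(c_j^2+c_{j+1}^2)/4}{3\delta\,(|c_j|+|c_{j+1}|)}\ge\frac{\delta|B|}{24}\big(|c_j|+|c_{j+1}|\big).$$
Together with (15), this yields
$$\liminf_{\lambda\to0}\|f_{\mathrm P,\lambda}-g\|_1\ge\frac{\delta|B|}{24}.$$

By (3), the asserted lower bound for the empirical SVM holds with $c=\delta|B|/48$. Its risk consistency follows from Theorem 4.1. ∎
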